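\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Hy}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\ct}{ct}

\title{On the Critical Range for Identifying Interaction Kernels from Particles Uniformly Distributed in Smooth Convex Domains of Space Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

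\begin{abstract}
Tang, Tuerkoen and Zhou proved that the velocities of $N$ i.i.d.\ particles determine a radial interaction kernel with a coercivity constant of order $1/N$. For the uniform law on a ball in $\Hy^2$ or $\Hy^3$, they obtained a constant independent of $N$ on certain finite-dimensional spaces of kernels whose range is less than the radius. We determine how far this improvement extends. Let the particles be i.i.d.\ uniform in a smooth convex domain of diameter $D$, relatively compact in $\R^n$, $\Hy^n$ or an open hemisphere, with $n\ge2$. For a ball, the improvement holds on every finite-dimensional space of square integrable kernels of range at most $R$ if and only if $R\le D/2$. For every other such domain, including those of constant width, it holds for all $R<D$. When the range is unrestricted and the kernels are smooth and even near the origin, it holds in $\R^n$ and $\Hy^n$ exactly when the domain has the Pompeiu property. On every sphere we construct convex domains other than balls for which it fails at $R=D$.
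\end{abstract}

\section{Introduction}

Many models of collective motion are specified by one function of one variable, which gives the strength of the interaction between two particles in terms of their distance. On a Riemannian manifold $\M$, the basic first-order model is
\begin{equation}\label{system}
\dot x_i=\frac1N\sum_{j\ne i}\varphi(d(x_i,x_j))\,w(x_i,x_j),\qquad w(x,y)=\exp_x^{-1}(y),\qquad i=1,\dots,N.
\end{equation}
The kernel $\varphi$ can be estimated from positions and velocities by least squares \cite{LZTM19,MMQZ21}. The error bounds depend on a lower bound for the linear operator $A$ that sends $\varphi$ to the right side of \eqref{system}.

Suppose that the positions are i.i.d.\ with law $\mu_0$. Put $\|A\varphi\|^2=\mathbb E\,\frac1N\sum_i|\dot x_i|^2$, and define the measure $\rho$ by $\|\varphi\|_{L^2(\rho)}^2=\mathbb E\,|\varphi(d(x_1,x_2))w(x_1,x_2)|^2$. Expanding the square, as Tang, Tuerkoen and Zhou do in \cite[Section 4]{TTZ23}, gives
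\begin{equation}\label{expand}
\|A\varphi\|^2=\frac{N-1}{N^2}\|\varphi\|^2_{L^2(\rho)}+\frac{(N-1)(N-2)}{N^2}\|V_\varphi\|^2_{L^2(\mu_0)},
\end{equation}
where
\[
V_\varphi(x)=\int\varphi(d(x,y))\,w(x,y)\,d\mu_0(y)
\]
is the mean velocity. We call $\varphi$ \emph{invisible} if $V_\varphi=0$ $\mu_0$-almost everywhere. On a nonzero finite-dimensional hypothesis space $\cH\subset L^2(\rho)$, the coercivity constant is therefore
\begin{equation}\label{constant}
\inf_{0\ne\varphi\in\cH}\frac{\|A\varphi\|^2}{\|\varphi\|^2_{L^2(\rho)}}=\frac{N-1}{N^2}+c_{\cH}\frac{(N-1)(N-2)}{N^2},
\qquad c_\cH=\min_{0\ne\varphi\in\cH}\frac{\|V_\varphi\|^2_{L^2(\mu_0)}}{\|\varphi\|^2_{L^2(\rho)}}.
\end{equation}
It stays bounded below as $N\to\infty$ exactly when $\cH$ contains no nonzero invisible kernel.

For the uniform law on the whole sphere, every kernel is invisible \cite[Proposition 4.3]{TTZ23}. For the uniform law on a ball of radius $R_0$ in $\Hy^2$ or $\Hy^3$, one has $c_\cH>0$ if the elements of $\cH$ are continuous, are supported in $[0,R_0)$, and have finitely many zeros in their supports \cite[Proposition 4.4]{TTZ23}. The data, however, contain all distances up to $2R_0$. For the uniform law on a domain $\Omega$, this suggests two questions.
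\begin{itemize}
\item[] \textbf{Question 1.} What is the largest interaction range for which no nonzero kernel is invisible, and how does it depend on the shape of $\Omega$?
\item[] \textbf{Question 2.} Which domains have nonzero invisible kernels when the range is unrestricted?
\end{itemize}

\paragraph{Related work and contribution}
In Euclidean space, positivity of the cross term in \eqref{expand} was proved for Gaussian laws and for stationary laws of certain stochastic systems \cite{LMT21,LLM21,LL20}. These laws have full support. Lang and Lu \cite{LL23} describe the identifiable kernels of a mean-field equation through a data-dependent integral operator, and Wang, Seroussi and Lu \cite{WSL23} use \eqref{expand} to obtain minimax rates for fixed $N$. Hao, Maggioni and Zhong \cite{HMZ26} learn kernels from steady states under a hypothesis on the dimension of a related null space. For uniform laws on domains, the closest result we know is \cite[Proposition 4.4]{TTZ23}.

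Our answers are connected with integral geometry. A domain has the \emph{Pompeiu property} if no nonzero continuous function integrates to zero over all its images under rigid motions; see \cite{BST73}, and \cite{BG89} for a local version. Failure of this property is tied to an overdetermined Neumann eigenvalue problem. Berenstein \cite{Ber80} and Berenstein and Yang \cite{BY87} used high-frequency asymptotics to show that infinitely many such eigenvalues force a ball, and Section \ref{sec:structure} is in that spirit. Balls have also been characterized by the constancy on the boundary of particular monotone potentials \cite{Rei09,BF23}. Here the potential is arbitrary, and it is constant throughout the domain.

We work in $\R^n$, $\Sp^n$ and $\Hy^n$ with $n\ge2$. The law $\mu_0$ is uniform on an \emph{admissible} domain of diameter $D$ (Definition \ref{def:adm}). This class contains all smooth bounded convex domains, with closure in an open hemisphere in the spherical case. Our results are the following.
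\begin{itemize}
\item For a ball of radius $R_0$, no nonzero kernel in $L^2(\rho)$ of range at most $R_0$ is invisible. For every larger range, the invisible kernels form an infinite-dimensional space (Theorem \ref{thm:ball}). Thus the range in \cite{TTZ23} is optimal, while the restrictions on dimension, continuity and zeros can be removed.
\item For every admissible domain that is not a ball, no nonzero kernel in $L^2(\rho)$ of range less than $D$ is invisible (Theorem \ref{thm:nonball}). An arbitrarily small smooth change in the shape of a ball therefore raises the critical range from $D/2$ to $D$.
\item In $\R^n$ and $\Hy^n$, an admissible domain has a nonzero invisible kernel that is smooth and even near the origin if and only if it lacks the Pompeiu property (Theorem \ref{thm:pompeiu}). On $\Sp^n$ we give examples showing that ``less than $D$'' cannot be replaced by ``at most $D$'' (Proposition \ref{prop:sphere}).
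\end{itemize}
The main step is to show that, unless $\Omega$ is a ball, the potentials of invisible kernels satisfy an ordinary differential equation. We do this by finding a finite-dimensional space that contains them and is preserved by the radial Laplacian. The idea is borrowed from the compactness--uniqueness argument of Bardos, Lebeau and Rauch \cite{BLR92} in control theory.

\section{Notation and Preliminaries}

\paragraph{Notation:} Throughout, $\M$ is $\R^n$, $\Sp^n$ or $\Hy^n$ with $n\ge2$, and $\sn r$ is $r$, $\sin r$ or $\sinh r$ accordingly. We put
\[
\cs=\sn',\qquad \ct=\frac{\cs}{\sn},\qquad q(r)=\int_0^r\sn t\,dt,\qquad L=\partial_r^2+(n-1)\ct(r)\,\partial_r,\qquad\beta=\frac{n-1}2 .
\]
Thus $L$ is the radial Laplacian. Smooth means $C^\infty$. A kernel has \emph{range at most $R$} if it vanishes on $(R,\infty)$, and $\cN_R$ is the space of invisible kernels in $L^2(\rho)$ of range at most $R$.

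\subsection{Preliminaries in geometry}

The function $q(d(x,y))$ is smooth on $\M\times\M$, and its Hessian in $y$ is $\cs(d(x,y))$ times the metric. For a triangle with sides $a,b,c$ and angle $\vartheta$ opposite to $c$, the law of cosines reads
\begin{equation}\label{cosine}
q(c)=q(a-b)+\sn a\,\sn b\,(1-\cos\vartheta)=q(a+b)-\sn a\,\sn b\,(1+\cos\vartheta).
\end{equation}

\begin{definition}\label{def:adm}
Let $\Omega\subset\M$ be a bounded connected open set with smooth connected boundary. If $\M=\Sp^n$, assume that $\overline\Omega$ lies in an open hemisphere. Let $D=\operatorname{diam}\Omega$. A \emph{diameter} is a minimizing segment of length $D$ with endpoints in $\overline\Omega$. We call $\Omega$ \emph{admissible} if every diameter lies in $\Omega$ apart from its endpoints.
\end{definition}

A diameter is normal to $\partial\Omega$ at both ends, so the last condition holds for convex domains. It also holds for the possibly nonconvex domains $\{\exp_p(r\theta):0\le r<f(\theta)\}$ with $f$ smooth, positive and even, since their diameters pass through $p$. From now on $\Omega$ is admissible and $\mu_0$ is uniform on $\Omega$.

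Let $\nu$ be the outward unit normal, let $S_y=\nabla\nu(y)$ be the shape operator, and put
\[
\gamma_y(t)=\exp_y(-t\nu(y)),\qquad H_y(t)=\cs(t)\,\mathrm{Id}-\sn(t)\,S_y\qquad(y\in\partial\Omega,\ t\in\R).
\]
The matrix $H_y(t)$ has two meanings. It is the Hessian of $q(d(\gamma_y(t),\cdot))|_{\partial\Omega}$ at the critical point $y$. By the Jacobi equation, it is also the differential of $y\mapsto\gamma_y(t)$ in a parallel frame.

Let $E\subset\partial\Omega$ be the set of endpoints of diameters. It is compact and nonempty. The only diameter starting at $y\in E$ ends at $y^*=\gamma_y(D)$. We put $J(y)=|\det H_y(D)|$ for $y\in E$.

\begin{lemma}\label{lem:extreme}
There is $t_0>0$ such that the following holds for $0\le t\le t_0$ and $y\in\partial\Omega$. The function $d(\gamma_y(t),\cdot)$ on $\partial\Omega$ attains its minimum only at $y$, and $H_y(t)>0$. If $y\in E$, it attains its maximum only at $y^*$, and $H_{y^*}(D-t)<0$. In particular $J>0$ on $E$.
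\end{lemma}

\begin{proof}
Choose $t_0$ so that $B_{2t_0}(c)\subset\Omega$ for every $y$, where $c=\gamma_y(2t_0)$. On the sphere, require also $D+2t_0<\pi$. This ball touches $\partial\Omega$ at $y$, which gives $S_y\le\ct(2t_0)$ and the first assertion.

Any segment from a point of $\overline\Omega$ to $c$, prolonged by $2t_0$, ends in $\overline\Omega$. Hence $\overline\Omega\subset\overline B_{D-2t_0}(c)$. If $y\in E$, then $y^*$ is the unique point of this closed ball farthest from $\gamma_y(t)$. Comparing curvatures at $y^*$ gives $S_{y^*}\ge\ct(D-2t_0)>\ct(D-t)$.
\end{proof}

Call $y\in\partial\Omega$ \emph{simple} if the complete geodesic $\gamma_y$ meets $\partial\Omega$ in exactly two points, transversally at both. We then write $\gamma_y((0,\ell(y)))$ for its part in $\Omega$. By transversality and compactness, the simple points form an open set on which $\ell$ is smooth.

Every point of $E$ is simple. Indeed, the interior of its diameter lies in $\Omega$, and a further point of $\overline\Omega$ on the same geodesic would produce a distance greater than $D$. On $\Sp^n$ this uses that a great circle meets an open hemisphere in a minimizing arc.

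\begin{lemma}\label{lem:dichotomy}
Suppose that $\Omega$ is not a ball. Then one of the following holds.
\begin{enumerate}
\item[(a)] $E\ne\partial\Omega$. For every $r_0<D$ there is a simple point $y$ with $\ell(y)>r_0$ such that $\gamma_y$ is not normal to $\partial\Omega$ at $\gamma_y(\ell(y))$.
\item[(b)] $E=\partial\Omega$. There is a point $y$ with $J(y)\ne J(y^*)$, and for all $y\in\partial\Omega$ and $t\in\R$,
\begin{equation}\label{jacobian}
|\det H_y(t)|=J(y)\,|\det H_{y^*}(D-t)|.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E\ne\partial\Omega$. Since $\partial\Omega$ is connected, some point of $E$ is a limit of points outside $E$. A small connected neighborhood of this point consists of simple points with $\ell>r_0$. There $\ell=D$ exactly on $E$, so $\ell$ is not constant. Choose $y$ in the neighborhood with $d\ell(y)\ne0$. By the first variation formula, the chord from $y$ is not normal at its other end.

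Let $E=\partial\Omega$, which is the case of constant width. Differentiating $\gamma_y(t)=\gamma_{y^*}(D-t)$ in $y$ gives $H_y(t)=H_{y^*}(D-t)H_y(D)$, and hence \eqref{jacobian}. At $t=0$ this says $J(y)J(y^*)=1$. If $J(y)=J(y^*)$ for all $y$, then $J\equiv1$. Since $H_y(D)<0$, the principal curvatures then satisfy
\[
\sum_{i=1}^{n-1}\log(\kappa_i\sn D-\cs D)=0 .
\]
By Alexandrov's theorem (Theorem \ref{thm:alex}), $\Omega$ is a ball, contrary to assumption.
\end{proof}

\subsection{The mean velocity as a boundary integral}

In polar coordinates, the density of $\rho$ is a constant times $r^2\sn^{n-1}r$ times the Liouville measure of the set of unit vectors $(x,\theta)$ with $x\in\Omega$ and $\exp_x(r\theta)\in\Omega$. The last factor is lower semicontinuous in $r$. It is positive on $[0,D)$, because $\Omega$ is open and connected. Hence, for $\varphi\in L^2(\rho)$, the function $r\varphi(r)\sn^{n-1}r$ is integrable on compact subsets of $[0,D)$.

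For $x\in\Omega$, the distances from $x$ to the points of $\partial\Omega$ lie in a compact subset of $(0,D)$. In particular the integral $V_\varphi(x)$ converges absolutely. A \emph{potential} of $\varphi$ is a primitive $\Phi$ of $r\varphi(r)$ on $(0,D)$. For a Killing field $Z$ and any continuous $\Phi:(0,D)\to\mathbb C$, put
\[
T_Z\Phi(x)=\int_{\partial\Omega}\Phi(d(x,y))\,\langle Z,\nu\rangle(y)\,dS(y),\qquad x\in\Omega,
\]
and define
\[
\cP=\{\Phi\in C(0,D):\ T_Z\Phi=0\text{ in }\Omega\text{ for every Killing field }Z\}.
\]
No condition is imposed at $0$ or at $D$. The space $\cP$ is closed under locally uniform convergence. It contains the constants, because Killing fields are divergence free.

\begin{lemma}\label{lem:boundary}
Let $\Phi$ be a potential of $\varphi\in L^2(\rho)$. Then $|\Omega|\langle V_\varphi,Z\rangle=T_Z\Phi$ in $\Omega$. Consequently $\varphi$ is invisible if and only if $\Phi\in\cP$.
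\end{lemma}

\begin{proof}
The flow of $Z$ preserves distances, so for almost every $y$,
\[
\varphi(d(x,y))\langle w(x,y),Z(x)\rangle=-Z_x\Phi(d(x,y))=Z_y\Phi(d(x,y))=\operatorname{div}_y\big(\Phi(d(x,y))Z(y)\big).
\]
Integrate over $\Omega\setminus B_\eps(x)$, where $\Phi(d(x,\cdot))$ is continuous and belongs to $W^{1,1}$. The flux through $\partial B_\eps(x)$ is $\Phi(\eps)$ times the flux of $Z$, which is zero. Letting $\eps\to0$ gives the identity. The last assertion follows because $T_Z\Phi$ is continuous and Killing fields span every tangent space.
\end{proof}

\section{On the Structure of Invisible Kernels}\label{sec:structure}

We first show that the elements of $\cP$ are smooth when $\Omega$ is not a ball. We then control them near $0$ and $D$, and deduce a differential equation.

\subsection{Interior distances}

\begin{proposition}\label{prop:smooth}
If $\Omega$ is not a ball, then $\cP\subset C^\infty(0,D)$.
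\end{proposition}

\begin{proof}
Fix $\Phi\in\cP$ and $r_0\in(0,D)$, and let $y_0$ be the point given by Lemma \ref{lem:dichotomy}. Write $\gamma=\gamma_{y_0}$ and $x_0=\gamma(r_0)\in\Omega$. Let $Z$ be a Killing field with $Z(\gamma(t))=\dot\gamma(t)$. Then $|\langle Z,\nu\rangle|=1$ at $y_0$, and in case (b) also at $y_0^*$.

\textbf{Step 1. An oscillating test function.}
Choose $s>0$ so small that $H_{y_0}(-s)>0$, and that $D+s<\pi$ on the sphere. Put $z=\gamma(-s)$ and $b=d(z,\cdot)-s$. Neither $z$ nor, on the sphere, its antipode belongs to $\overline\Omega$. So $b$ is smooth near $\overline\Omega$, and $b(\gamma(t))=t$ for $0\le t\le D$.

The point $y_0$ is critical for $b|_{\partial\Omega}$, with Hessian $H_{y_0}(-s)/\sn s$. In case (b), $y_0^*$ is also critical, with Hessian $H_{y_0^*}(D+s)/\sn(D+s)$. Both are nondegenerate, the second by \eqref{jacobian}, and hence isolated.

Let $\chi\in C_c^\infty(\Omega)$ be supported near $x_0$, with $\chi(x_0)=1$. Using polar coordinates about $y$, we have for $\xi\in\R$
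\begin{equation}\label{test}
0=\int_\Omega\chi e^{-i\xi b}\,T_Z\Phi\,dx=\int_0^D\Phi(r)\,\Theta(r,\xi)\,dr,
\end{equation}
where
\[
\Theta(r,\xi)=\sn^{n-1}r\int_{\partial\Omega}\int_{\theta\in T_y\M,\,|\theta|=1}\langle Z,\nu\rangle(y)\,(\chi e^{-i\xi b})(\exp_yr\theta)\,d\theta\,dS(y).
\]
This vanishes for $r$ outside a fixed compact subset of $(0,D)$.

\textbf{Step 2. The stationary points.}
Fix $r$ and write $x=\exp_yr\theta$. The phase $b(x)$ is stationary in $(y,\theta)$ exactly when $x$, $y$ and $z$ lie on one geodesic which is normal to $\partial\Omega$ at $y$. In that case $y$ is critical for $b|_{\partial\Omega}$. As $x\to x_0$, the geodesic through $z$ and $x$ tends to $\gamma$. Now $\gamma$ is normal to $\partial\Omega$ only at $y_0$ in case (a), and only at $y_0$ and $y_0^*$ in case (b). These critical points are isolated. So, if the support of $\chi$ is small enough, the only stationary points with $x\in\operatorname{supp}\chi$ are
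\[
y=y_0,\quad x=\gamma(r),\qquad\text{and, in case (b),}\qquad y=y_0^*,\quad x=\gamma(D-r).
\]
The corresponding values of the phase are $r$ and $D-r$.

To compute the Hessian, fix $y$ near one of these points and put $\sigma=d(z,y)$. The phase is stationary in $\theta$ at $\pm\nabla b(y)$, with value $b(y)\pm r$. By \eqref{cosine}, its Hessian in $\theta$ there is $\mp\sn\sigma\,\sn r/\sn d(z,x)$ times the identity. The Schur complement of this block is the Hessian of the stationary value, that is, of $b|_{\partial\Omega}$. The determinant of the full Hessian therefore has modulus
\begin{equation}\label{hess}
\Big(\frac{\sn r}{\sn d(z,x)}\Big)^{n-1}|\det H|,
\end{equation}
with $H=H_{y_0}(-s)$ and $H=H_{y_0^*}(D+s)$ respectively.

\textbf{Step 3. Ellipticity.}
Stationary phase in $2n-2$ variables, with $r$ as a parameter \cite[Section 7.7]{Hor}, gives
\[
\Theta(r,\xi)=e^{-i\xi r}p_0(r,\xi)+e^{-i\xi(D-r)}p_1(D-r,\xi)+O(|\xi|^{-\infty}),
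\]
uniformly in $r$. Here $p_0(t,\xi)$ and $p_1(t,\xi)$ are classical symbols of order $1-n$, compactly supported in $t\in(0,D)$, and $p_1=0$ in case (a). The symbol $p_0$ is elliptic at $t=r_0$. In case (b), by \eqref{hess} and \eqref{jacobian}, the quotient of the principal parts of $p_1$ and $p_0$ at $t=r_0$ has modulus
\begin{equation}\label{ratio}
\Big(\frac{\sn(D-r_0)}{\sn r_0}\Big)^{\beta}J(y_0)^{1/2}
\end{equation}
for both signs of $\xi$.

Put $\widetilde\Phi(t)=\Phi(D-t)$, and take the inverse Fourier transform of \eqref{test}. We obtain
\[
P_0\Phi+P_1\widetilde\Phi\in C^\infty,\qquad P_ju(t')=\frac1{2\pi}\iint e^{i\xi(t'-t)}p_j(t,\xi)u(t)\,dt\,d\xi .
\]
In case (a), elliptic regularity \cite[Section 18.1]{Hor} shows that $\Phi$ is smooth near $r_0$. In case (b), repeat the construction with $y_0^*$ in place of $y_0$. This gives a second equation for the pair $(\Phi,\widetilde\Phi)$. Since $J(y_0)\ne J(y_0^*)$, formula \eqref{ratio} shows that the two rows of the principal symbol at $r_0$ are linearly independent. The $2\times2$ system is elliptic there, and again $\Phi$ is smooth near $r_0$.
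\end{proof}

\subsection{The shortest and longest distances}

For small $\eps>0$, let $\zeta$ be a smooth function equal to $1$ on $[0,\eps/3]$ and to $0$ on $[2\eps/3,\infty)$. Given $\Phi\in C^\infty(0,D)$, write
\[
\Phi(r)=\Phi_0(r)+\Phi_1(D-r)+\Phi_2(r),\qquad\Phi_0(r)=\zeta(r)\Phi(r),\quad\Phi_1(r)=\zeta(r)\Phi(D-r).
\]
Then $\Phi_2$ is supported in $I_\eps=[\eps/3,D-\eps/3]$. Put $q_0(r)=q(r)$ and $q_1(r)=-q(D-r)$, and define the Abel transforms
\[
h_j(t)=\int_t^\eps\Phi_j(r)\big(q_j(r)-q_j(t)\big)^{\beta-1}q_j'(r)\,dr,\qquad0<t\le\eps,\quad j=0,1 .
\]
They are smooth and vanish near $\eps$. Regard $h_j$ and $\Phi_j$ as functions of $u=q_j(t)$, extended by zero to the right. Then $h_j/\Gamma(\beta)$ is the right-sided fractional integral of $\Phi_j$ of order $\beta$. Since $2\beta=n-1$,
\begin{equation}\label{inversion}
\Phi_j(u)=\frac{1}{\Gamma(\beta)^2}\int_0^\infty v^{\beta-1}\big[(-\partial_u)^{n-1}h_j\big](u+v)\,dv .
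\end{equation}
The next lemma holds for all admissible domains, including balls.

\begin{lemma}\label{lem:volterra}
Let $y\in\partial\Omega$. There are smooth row vectors $B_y(t)$ and $M_y(t,\tau)$, defined for small $\tau\ge t\ge0$, with the following property. For every sufficiently small $\eps$ and every smooth $\Phi\in\cP$, the vector $h=(h_0,h_1)^\top$ satisfies
\begin{equation}\label{volterra}
B_y(t)h(t)+\int_t^\eps M_y(t,\tau)h(\tau)\,d\tau=e_y(t),\qquad0<t\le\eps,
\end{equation}
where $\|e_y\|_{C^l[0,\eps]}\le C_{l,\eps}\|\Phi\|_{C^l(I_\eps)}$ for all $l$. For a constant $c_n>0$, the entries of $B_y(0)$ have moduli
\[
c_n(1,0)\quad\text{if }y\notin E,\qquad c_n\big(1,J(y^*)^{-1/2}\big)\quad\text{if }y\in E.
\]
\end{lemma}

\begin{proof}
Take $Z$ with $Z(\gamma_y(t))=\dot\gamma_y(t)$, and split the equation $T_Z\Phi(\gamma_y(t))=0$ according to the three parts of $\Phi$. Put $e_y(t)=-T_Z\Phi_2(\gamma_y(t))$. It obeys the stated bounds, because $d$ is smooth wherever it takes values in $I_\eps$.

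By Lemma \ref{lem:extreme}, we may apply Lemma \ref{lem:morse} with weight $\langle Z,\nu\rangle$ to the function $q(d(\gamma_y(t),\cdot))-q(t)$. If $y\in E$, we may also apply it to $q(D-t)-q(d(\gamma_y(t),\cdot))$. The contribution of $\Phi_j$ then takes the form
\[
\int_t^\eps\Phi_j(r)\big(q_j(r)-q_j(t)\big)^{\beta-1}k_j\big(t,q_j(r)-q_j(t)\big)\,q_j'(r)\,dr
\]
with $k_j$ smooth. At $t=0$ the two Hessians are $\mathrm{Id}$ and $-H_{y^*}(D)$. Hence $|k_0(0,0)|=c_n$ and $|k_1(0,0)|=c_nJ(y^*)^{-1/2}$. If $y\notin E$ and $\eps$ is small, all distances from $\gamma_y(t)$ to $\partial\Omega$ are less than $D-\eps$, and we take $k_1=0$.

Apply Lemma \ref{lem:abel} to $k_j$ with $a=\beta$. By Fubini's theorem, the contribution of $\Phi_j$ equals
\[
k_j(t,0)h_j(t)+\int_t^\eps m_j\big(t,q_j(\tau)-q_j(t)\big)\,q_j'(\tau)\,h_j(\tau)\,d\tau
\]
with $m_j$ smooth. This proves \eqref{volterra}.
\end{proof}

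\subsection{A differential equation for the potentials}

\begin{proposition}\label{prop:ode}
If $\Omega$ is not a ball, then $\cP$ is finite-dimensional and $L\cP\subset\cP$. In particular there is a monic polynomial $\Pi$, depending only on $\Omega$, such that $\Pi(L)\Phi=0$ on $(0,D)$ for all $\Phi\in\cP$.
\end{proposition}

\begin{proof}
The elements of $\cP$ are smooth by Proposition \ref{prop:smooth}. We use \eqref{volterra} at two boundary points. In case (a) of Lemma \ref{lem:dichotomy}, take one point in $E$ and one outside $E$. In case (b), take $y$ and $y^*$ with $J(y)\ne J(y^*)$. In both cases the two rows form a matrix $B(t)$ that is invertible at $t=0$. Fix $\eps$ so small that it is invertible on $[0,\eps]$.

The two equations form a Volterra system of the second kind with smooth coefficients. Gronwall's inequality gives $\sup|h|\le C\|\Phi\|_{C(I_\eps)}$. Differentiating the system repeatedly gives
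\begin{equation}\label{hbound}
\sup_{0<t\le\eps}|h^{(l)}(t)|\le C_l\|\Phi\|_{C^l(I_\eps)},\qquad l\ge0 .
\end{equation}
By \eqref{inversion}, for every compact $I\subset(0,D)$,
\begin{equation}\label{propagate}
\|\Phi\|_{C(I)}\le C_I\|\Phi\|_{C^{n-1}(I_\eps)},\qquad\Phi\in\cP.
\end{equation}
In particular $\|\cdot\|_{C^{n-1}(I_\eps)}$ is a norm on $\cP$.

With the topology of locally uniform convergence, $\cP$ is a Fr\'echet space. The restriction map $\cP\to C^n(I_\eps)$ has a closed graph, so it is continuous. Hence there is a compact $I\subset(0,D)$ with
\[
\|\Phi\|_{C^n(I_\eps)}\le C\|\Phi\|_{C(I)}\le C'\|\Phi\|_{C^{n-1}(I_\eps)},\qquad\Phi\in\cP.
\]
By the Arzel\`a--Ascoli theorem, the unit ball of $(\cP,\|\cdot\|_{C^{n-1}(I_\eps)})$ is totally bounded. Therefore $\dim\cP<\infty$.

Finally, $T_Z(L\Phi)=\Delta T_Z\Phi$ in $\Omega$, so $L$ maps $\cP$ into itself. Take for $\Pi$ its characteristic polynomial on $\cP$.
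\end{proof}

\section{The Critical Range}

\subsection{Domains other than balls}

\begin{theorem}\label{thm:nonball}
Let $\Omega$ be admissible and not a ball. Every invisible kernel in $L^2(\rho)$ agrees almost everywhere on $(0,D)$ with a real analytic function. Hence $\cN_R=\{0\}$ for all $R<D$, and $c_\cH>0$ for every finite-dimensional $\cH\subset L^2(\rho)$ consisting of kernels of range less than $D$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:boundary} and Proposition \ref{prop:ode}, a potential of an invisible kernel $\varphi$ solves $\Pi(L)\Phi=0$. This linear equation has leading coefficient one and analytic coefficients on $(0,D)$. So $\varphi=\Phi'/r$ is analytic there. If it vanishes on $(R,D)$, it vanishes identically.
\end{proof}

\subsection{Balls}

\begin{theorem}\label{thm:ball}
Let $\Omega=B_{R_0}(p)$, with $R_0<\pi/2$ if $\M=\Sp^n$.
\begin{enumerate}
\item[(i)] $\cN_{R_0}=\{0\}$. Hence $c_\cH>0$ for every finite-dimensional $\cH\subset L^2(\rho)$ consisting of kernels of range at most $R_0$.
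\item[(ii)] For every $R>R_0$ and every integer $l\ge0$, the space $\cN_R$ contains an infinite-dimensional space of kernels of class $C^l[0,\infty)$. On $\cN_R$ one has $\|A\varphi\|=\frac{\sqrt{N-1}}{N}\|\varphi\|_{L^2(\rho)}$ for all $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $D=2R_0$. Write $\psi(r)=r\varphi(r)$.

\textbf{Step 1. The equation.}
Let $d(x,p)=t\in(0,R_0)$. By symmetry, $V_\varphi(x)$ is parallel to $w(x,p)$. The sphere of radius $r$ about $x$ contributes only if $|r-R_0|<t$. In that case it meets $\Omega$ in a cap of some angular radius $\vartheta$, and its contribution is a constant times $\psi(r)(\sn r\sin\vartheta)^{n-1}$. Put $Q(r,t)=(\sn r\,\sn t\,\sin\vartheta)^2$. By \eqref{cosine},
\[
Q(r,t)=\big(q(R_0)-q(r-t)\big)\big(q(r+t)-q(R_0)\big).
\]
Using $q(a)-q(b)=2\sn\frac{a+b}2\sn\frac{a-b}2$ and regrouping the four factors, we also get
\begin{equation}\label{Q}
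Q(r,t)=\big(q(r)-q(R_0-t)\big)\big(q(R_0+t)-q(r)\big)=\big(q(t)-q(R_0-r)\big)\big(q(R_0+r)-q(t)\big).
\end{equation}
Thus $\varphi$ is invisible if and only if
\begin{equation}\label{balleq}
\int_{R_0-t}^{R_0+t}\psi(r)\,Q(r,t)^\beta\,dr=0\qquad\text{for all }0<t<R_0 .
\end{equation}
For fixed $x$, both this condition and the conditions $T_Z\Phi(x)=0$ involve $\psi=\Phi'$ only on a compact subset of $(0,D)$. Truncating $\psi$ and using Lemma \ref{lem:boundary}, we see that \eqref{balleq} is equivalent to $\Phi\in\cP$ for every smooth $\psi$ on $(0,D)$, whatever its growth at the ends.

\textbf{Step 2. Distances below the radius.}
Put $g(\sigma)=\psi(R_0-\sigma)$. By \eqref{Q}, the part of the integral \eqref{balleq} with $r<R_0$ is
\[
Kg(t)=\int_0^tg(\sigma)\big(q(t)-q(\sigma)\big)^\beta\,k\big(\sigma,q(t)-q(\sigma)\big)\,d\sigma,\qquad k(\sigma,v)=\big(q(D-\sigma)-q(\sigma)-v\big)^\beta .
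\]
The function $k$ is smooth and positive at all the arguments that occur, since $\sigma\le t<R_0<D-\sigma$. Lemma \ref{lem:abel} with $a=\beta+1$ and Fubini's theorem give
\[
Kg(t)=\int_0^t\big(q(t)-q(\tau)\big)^\beta\,\tilde g(\tau)\,d\tau,\qquad
\tilde g(\tau)=k(\tau,0)g(\tau)+\sn\tau\int_0^\tau m\big(\sigma,q(\tau)-q(\sigma)\big)g(\sigma)\,d\sigma .
\]
So $K$ is a Volterra operator of the second kind with smooth coefficients, followed by a fractional integral in the variable $q$. Each factor is injective on $L^1_{\rm loc}[0,R_0)$. Each is also bijective on the space $X$ of smooth functions on $[0,R_0)$ that vanish near $0$. If $\varphi\in\cN_{R_0}$, then $g\in L^1_{\rm loc}[0,R_0)$ and $Kg=0$. This proves (i).

\textbf{Step 3. Solutions of larger range.}
We may assume $R<D$. Let $\psi_+\in C_c^\infty(R_0,R)$ be real. Its contribution to \eqref{balleq} vanishes for small $t$. It is smooth in $t$, as one sees from the first form in \eqref{Q} after substituting $v=q(R_0+t)-q(r)$. So it belongs to $X$, and it is cancelled by $Kg$ for a unique $g\in X$.

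We obtain a smooth solution $\psi$ of \eqref{balleq} on $(0,D)$, which depends linearly on $\psi_+$ and equals $\psi_+$ on $(R_0,D)$. It may be singular at $0$.

\textbf{Step 4. Removing the singularity.}
Let $\Phi\in\cP$ be the primitive of $\psi$ that vanishes on $[R,D)$. Apply Lemma \ref{lem:volterra} at any boundary point, with a fixed small $\eps<D-R$. Then $h_1=0$, so \eqref{volterra} is a scalar Volterra equation of the second kind for $h_0$. As in \eqref{hbound}, all derivatives of $h_0$ are bounded. Hence $h_0\in C^\infty[0,\eps]$.

Impose the conditions $h_0^{(j)}(0)=0$ for $0\le j\le2(n+l)$. They define a subspace of finite codimension in the space of functions $\psi_+$. With $u=q(t)$ we have $\partial_u=(\sn t)^{-1}\partial_t$, so on this subspace $\partial_u^jh_0=O(t^{2(n+l-j)+1})$ for $j\le n+l$. Thus $h_0$ is of class $C^{n+l}$ in $u$ up to $u=0$. By \eqref{inversion}, $\Phi$ is of class $C^{l+1}$ in $u$ up to $u=0$.

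It follows that $\varphi(r)=\frac{\sn r}{r}\,\partial_u\Phi$ is of class $C^l$ on $[0,\infty)$. It lies in $\cN_R$, and it determines $\psi_+$. The last assertion of (ii) is \eqref{expand}.
\end{proof}

The two theorems answer Question 1. They also give a symmetry result for equilibria of the mean-field limit of \eqref{system}, with no sign or monotonicity assumption on the kernel.

\begin{corollary}
Let $\Omega$ be admissible, and let $0\ne\varphi\in L^2(\rho)$ have range at most $R$. If $V_\varphi=0$ in $\Omega$, then either $D\le R$, or $\Omega$ is a ball of radius less than $R$.
\end{corollary}

\subsection{Unrestricted range and the Pompeiu property}

We turn to Question 2. Call a function of $r$ \emph{regular} if it agrees near $0$ with a smooth even function. Nothing is required away from $0$. A kernel is regular exactly when its potential is. For $\lambda\in\mathbb C$, let $s_\lambda$ be the spherical function, that is, the regular solution of $Ls_\lambda=-\lambda s_\lambda$ with $s_\lambda(0)=1$.

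\begin{theorem}\label{thm:pompeiu}
For an admissible domain $\Omega$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a nonzero regular invisible kernel in $L^2(\rho)$.
\item[(ii)] There is $\lambda\in\mathbb C$ such that $\int_\Omega s_\lambda(d(x,y))\,dy=0$ for all $x\in\Omega$.
\end{enumerate}
If $\M$ is $\R^n$ or $\Hy^n$, they are also equivalent to:
\begin{enumerate}
\item[(iii)] $\Omega$ does not have the Pompeiu property.
\end{enumerate}
\end{theorem}

\begin{proof}
For smooth regular $\Phi$, put $U_\Phi(x)=\int_\Omega\Phi(d(x,y))\,dy$. In $\Omega$ we have $\Delta U_\Phi=U_{L\Phi}$ and, as in Lemma \ref{lem:boundary}, $ZU_\Phi=-T_Z\Phi$. So $\Phi\in\cP$ if and only if $U_\Phi$ is constant in $\Omega$.

Assume (ii). Then $\lambda\ne0$, so $s_\lambda$ is not constant. The real or the imaginary part of $s_\lambda'(r)/r$ is a kernel as in (i).

For a ball $B_{R_0}(p)$, (ii) always holds. Indeed, choose a nonzero radial Neumann eigenvalue $\lambda$, so that $s_\lambda'(R_0)=0$. Then $U_{s_\lambda}$ is a radial eigenfunction about $p$. It vanishes at $p$ by the divergence theorem, and hence vanishes in $\Omega$.

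Now assume (i), and let $\Omega$ not be a ball. By Proposition \ref{prop:ode}, the regular elements of $\cP$ form a finite-dimensional space preserved by $L$. By (i), its quotient by the constants is nonzero, so $L$ has an eigenvector in this quotient. That is, there is a nonconstant regular $\Phi\in\cP$ with
\[
L\Phi=-\lambda\Phi+c,\qquad\lambda,c\in\mathbb C.
\]
If $\lambda=0$, then $c|\Omega|=\Delta U_\Phi=0$, and a regular solution of $L\Phi=0$ is constant. So $\lambda\ne0$. After subtracting a constant and rescaling, $\Phi=s_\lambda$. Then $-\lambda U_\Phi=\Delta U_\Phi=0$ in $\Omega$, which is (ii).

Let $\M$ be $\R^n$ or $\Hy^n$. The function $U_{s_\lambda}$ is an eigenfunction of $\Delta$ on all of $\M$, so it is real analytic. Under (ii) it vanishes identically. This says that $s_\lambda(d(o,\cdot))$, for any point $o$, integrates to zero over every congruent copy of $\Omega$. Hence (iii) holds.

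Conversely, let $f\ne0$ be continuous and integrate to zero over all images of $\Omega$ under rigid motions. This property is preserved by averaging over rigid motions. Averaging against a smooth approximate identity, we may take $f$ smooth. Averaging over the rotations about a point $o$ with $f(o)\ne0$, we may take $f=\Phi(d(o,\cdot))$, with $\Phi$ real, smooth and even, and $\Phi(0)\ne0$. Then $U_\Phi=0$, so $\Phi$ is not constant on $(0,D)$. The kernel $\Phi'(r)/r$ satisfies (i).
\end{proof}

For example, noncircular ellipses have the Pompeiu property \cite{BST73}. For them, $c_\cH>0$ on every finite-dimensional space of regular kernels in $L^2(\rho)$, with no condition on the range.

\section{Examples where the improved bound fails}

We begin with an explicit instance of Theorem \ref{thm:ball}(ii). It satisfies every hypothesis of \cite[Proposition 4.4]{TTZ23} except that its support passes $R_0$, by as little as we please.

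\begin{proposition}
Let $\Omega$ be a ball of radius $R_0$ in $\Hy^3$, and let $0<\eps<R_0$. Put
\[
\eta(s)=s(\eps^2-s^2)_+^4,\qquad\Phi(r)=\frac{\sinh R_0\;\eta'(r-R_0)+\cosh R_0\;\eta(r-R_0)}{\sinh r}.
\]
Then $\varphi=\Phi'/r$ is an invisible $C^1$ kernel. Its support is $[R_0-\eps,R_0+\eps]$, and it has finitely many zeros there.
\end{proposition}

\begin{proof}
The function $\eta$ is $C^3$. On the stated interval, $\varphi$ is the restriction of a nonzero analytic function on $(0,\infty)$. It remains to check \eqref{balleq}, where now $\beta=1$. With $s=r-R_0$, formula \eqref{Q} gives
\[
\partial_rQ=2\sinh r\,\big[\cosh R_0\,(\cosh t-\cosh s)-\sinh R_0\sinh s\big].
\]
Integrate by parts and discard the terms that are odd in $s$. Since $\eta$ is odd, the integral in \eqref{balleq} becomes
\[
-2\sinh R_0\cosh R_0\int_{-t}^t\partial_s\big[\eta(s)(\cosh t-\cosh s)\big]\,ds=0.\qedhere
\]
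\end{proof}

Next we show that Theorem \ref{thm:nonball} does not extend to $R=D$.

\begin{proposition}\label{prop:sphere}
For every $n\ge2$ there is an admissible convex domain in $\Sp^n$, not a ball, for which the kernel
\[
\varphi(r)=\frac{\sin r}{r}\big((n+3)\cos^2r-1\big),\qquad 0\le r\le D,
\]
is invisible.
\end{proposition}

\begin{proof}
Use coordinates $x_0,\dots,x_n$ in $\R^{n+1}$, and let $e_0$ be the pole. A potential of $\varphi$ is $-\frac13Y(\cos r)$, where $Y(u)=(n+3)u^3-3u$ is the zonal harmonic of degree three. Consider
\[
\Omega_{a,\delta}=\Big\{\exp_{e_0}(r\theta):\ |\theta|=1,\ 0\le r<a+\delta\sum_{i=1}^n\theta_i^4\Big\},\qquad U(x)=\int_{\Omega_{a,\delta}}Y(\langle x,y\rangle)\,dy .
\]
The function $U$ is a spherical harmonic of degree three. It is invariant under permutations and sign changes of $x_1,\dots,x_n$. The cubic forms with this invariance are spanned by $x_0^3$ and $x_0|x|^2$, so $U$ is a multiple of $Y(x_0)$. It therefore suffices to arrange that $U(e_0)=0$.

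We have $U(e_0)=\int_{\Sp^{n-1}}\Psi(a+\delta\sum_i\theta_i^4)\,d\theta$, where
\[
\Psi(a)=\int_0^aY(\cos r)\sin^{n-1}r\,dr=\frac{\sin^na\,\big((n+3)\cos^2a-1\big)}{n+2}.
\]
This function has a simple zero at $a_*=\arccos\big((n+3)^{-1/2}\big)<\pi/2$. By the implicit function theorem, $U(e_0)=0$ along a curve $a=a(\delta)$ with $a(0)=a_*$. For small $\delta\ne0$, the domain is $C^2$-close to a strictly convex cap, so it is convex and admissible. It is not a ball, since by symmetry the center would be $e_0$, while $\sum_i\theta_i^4$ is not constant.
\end{proof}

In $\R^n$, the recent preprints \cite{Guo26,Str26} construct smooth convex domains other than balls that lack the Pompeiu property. Granting those results, Theorem \ref{thm:pompeiu} shows that the endpoint $R=D$ fails in Euclidean space as well. Nothing else in this paper depends on them.

\section{Conclusion}

For uniform laws on admissible domains in space forms, the critical range for a coercivity constant independent of $N$ takes only two values. It is half the diameter for a ball, and the whole diameter for every other domain. For regular kernels of unrestricted range in $\R^n$ and $\Hy^n$, the remaining obstruction is exactly the failure of the Pompeiu property.

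Several questions are left open. Our proof uses compactness and gives no numerical lower bound for $c_\cH$; it would be useful to know how this constant degenerates as a domain approaches a ball. For a domain other than a ball and kernels of full range that are not regular, we prove only that the invisible ones are analytic on $(0,D)$ and span a finite-dimensional space. We do not know whether the Pompeiu property excludes them. We also do not know whether the condition on diameters in Definition \ref{def:adm} can be dropped.

\section{Appendix}

We use the following case of Alexandrov's sphere theorem for elliptic relations between principal curvatures \cite{Ale62}; see also \cite{Kor88}.

\begin{theorem}[Alexandrov]\label{thm:alex}
Let $\Sigma$ be a smooth, closed, connected, embedded hypersurface in $\R^n$, $\Hy^n$ or an open hemisphere. Let $f$ be smooth with $f'>0$ on an open interval containing all principal curvatures of $\Sigma$. If $\sum_if(\kappa_i)$ is constant on $\Sigma$, then $\Sigma$ is a geodesic sphere.
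\end{theorem}

The next two lemmas are classical in substance. The second is a form of the standard reduction of Abel equations to Volterra equations of the second kind \cite{GV91}.

\begin{lemma}\label{lem:morse}
Let $f_t$, $0\le t\le t_0$, be a smooth family of nonnegative functions on $\partial\Omega$. Suppose that each vanishes only at one fixed point $y$, with Hessian $G_t>0$ there. Let $\omega\in C^\infty(\partial\Omega)$. For small $t$ and $v$, the push-forward of $\omega\,dS$ by $f_t$ has density $v^{\beta-1}k(t,v)$, where $k$ is smooth up to $t=0$ and $v=0$. Moreover $k(t,0)=c_n\,\omega(y)(\det G_t)^{-1/2}$, with $c_n>0$ depending only on $n$.
\end{lemma}

\begin{proof}
The Morse lemma with parameters gives coordinates $z\in\R^{n-1}$ near $y$, depending smoothly on $t$, in which $f_t=|z|^2$. Small sublevel sets of $f_t$ lie in this chart. There $\omega\,dS=a(t,z)\,dz$ with $a$ smooth and $a(t,0)=2^\beta\omega(y)(\det G_t)^{-1/2}$. Polar coordinates give
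\[
k(t,v)=\frac12\int_{\Sp^{n-2}}a(t,\sqrt v\,\theta)\,d\theta .
\]
This is a smooth function of $(t,\sqrt v)$ that is even in $\sqrt v$. By Whitney's theorem on even functions, it is smooth in $(t,v)$.
\end{proof}

\begin{lemma}\label{lem:abel}
Let $2a$ be a positive integer. Let $k(t,v)$ be smooth on a region of $\{v\ge0\}$ that contains $\{t\}\times[0,v]$ whenever it contains $(t,v)$. Then there is a smooth function $m$ on this region such that
\[
v^{a-1}k(t,v)=k(t,0)\,v^{a-1}+\int_0^v(v-v')^{a-1}m(t,v')\,dv' .
\]
\end{lemma}

\begin{proof}
Let $\cI^aG(v)=\Gamma(a)^{-1}\int_0^v(v-v')^{a-1}G(v')\,dv'$. Then $\cI^a\cI^a=\cI^{2a}$ is $2a$-fold integration, so $\cI^a$ is injective. The function $G=v^{a-1}(k(t,v)-k(t,0))$ is $v^a$ times a smooth function. Substituting $v'=\tau v$ shows that $\cI^aG$ is $v^{2a}$ times a smooth function. Hence $\tilde m=\partial_v^{2a}\cI^aG$ is smooth and $\cI^aG=\cI^{2a}\tilde m$. It follows that $G=\cI^a\tilde m$, and we take $m=\tilde m/\Gamma(a)$.
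\end{proof}

\end{document}
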